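\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\bar{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Weights for Mean-Field Voters:\\ Finite Populations, Many Groups, and Critical Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
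\noindent We study the council weights which minimise the democracy deficit of a two-tier voting system whose voters follow a multi-group mean-field model. For a fixed number of groups of comparable size and a fixed weak, positive, balanced coupling, Kirsch and Toth showed that these weights are asymptotically a constant plus a multiple of the square root of the population. For positive balanced couplings, we prove a finite-population version of this law which holds up to and including the critical coupling. Its relative error tends to zero whenever the number of groups is of smaller order than the smallest population, provided that the coupling within groups stays away from $1$. This condition on the number of groups cannot be relaxed in general: when the two quantities are of the same order, the law can fail, and the smallest group can receive a negative weight.

\noindent For a fixed number of groups of comparable size, we also determine the limit of the rescaled optimal weights for every critical coupling matrix. If the matrix is non-negative and irreducible, the limiting shares of the groups do not depend on their populations. They are determined by the effective resistances of an electrical network.
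\end{abstract}
Keywords: two-tier voting systems, mean-field models, democracy deficit, square root law, critical regime

2020 Mathematics Subject Classification: 91B12, 91B14, 82B20, 60F05

\section{Introduction}

In a two-tier voting system, a population is divided into $M$ groups of sizes $N_1,\ldots,N_M$, and decisions are taken by a council with one delegate per group. Each delegate follows the majority at home and casts a weighted vote. A natural aim is to choose the weights so that the council vote is close to the result of a referendum. The mean square difference between the two is called the \emph{democracy deficit}, and the weights which minimise it are called \emph{optimal}.

For independent voters, the optimal weights are asymptotically proportional to $\sqrt{N_\lambda}$. This is a form of the square root law of Penrose \cite{Penrose} and of Felsenthal and Machover \cite{FM}. Kirsch \cite{Kirsch} and Kirsch and Langner \cite{KL} let the voters inside each group interact according to the mean-field model (MFM), while keeping the groups independent. The weights are then of order $N_\lambda^{1/2}$, $N_\lambda^{3/4}$, or $N_\lambda$, according to whether the coupling is weak, critical, or strong.

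Kirsch and Toth \cite{KT} introduced coupling between the groups. Their main theorem concerns the `friendly world', which has one coupling constant $J_0$ within groups and one constant $\jj\geq0$ between groups. It says that under weak coupling the optimal weights are asymptotically a constant plus a multiple of $\sqrt{N_\lambda}$. The theorem is a limit statement without an error bound. The number of groups and the coupling are fixed, all groups have sizes of the same order, and the critical regime is excluded. These restrictions come from the method, which is to pass to the limit in the linear equations for the weights and then solve them. The equations can be badly conditioned when there are many groups, and at the critical coupling their limit is singular.

In this paper, we remove these restrictions for the friendly world, and we treat the critical regime for arbitrary coupling matrices. There are three main results.

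First, in the friendly world with weak or critical coupling and $\jj>0$, we approximate the exact optimal weights by an explicit constant plus an explicit multiple of $\sqrt{N_\lambda}$ (Theorem \ref{thm:friendly}). The bound on the relative error involves only absolute constants. It tends to zero whenever
\[
M=o\big((1-J_0+\jj)^2\,N_{\min}\big),\qquad N_{\min}:=\min_\lambda N_\lambda,
\]
however unequal the groups are. At a fixed distance from the critical coupling and for odd group sizes, the error is $O(1/N_{\min})$ for every $M$.

Second, the condition $M=o(N_{\min})$ cannot be relaxed in general (Theorem \ref{thm:sharp}). We compute the deviation from the law in examples with $M/N_{\min}\to\gamma>0$. In the critical example, the smallest group has a negative optimal weight as soon as $\gamma>48$.

Third, for a fixed number of groups of comparable size and total population $N$, we find the limit of the optimal weights divided by $N^{3/4}$ for every critical coupling matrix (Theorem \ref{thm:critical}). For non-negative irreducible matrices, the limiting shares of the total weight do not depend on the populations.

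To our knowledge, \cite{KT} is the closest earlier work. Related results for a collective bias model are in \cite{KTcbm}. The later articles \cite{BMST,BNT} deal with the estimation of couplings and weights for independent groups, and \cite{BFGT} with the estimation of couplings for two interacting groups away from criticality. The fluctuations of the group margins have been studied in \cite{FC,KLSS,KTlim}, a local limit theorem for weak coupling is proved in \cite{FKT}, and a block model with a growing number of groups is treated in \cite{JLL}. The quartic limit law at criticality is classical for one group (see \cite{EN}); for two groups, see \cite{Fedele,KTlim}. Such limit laws do not suffice to determine the critical weights, which depend on split council votes whose probability tends to zero. Our proofs use the standard Hubbard--Stratonovich transformation, as do \cite{EN,KTlim}.

Section \ref{sec:def} fixes the notation and recalls the theorem of Kirsch and Toth. Section \ref{sec:finite} presents the results for finite populations, and Section \ref{sec:critical} those for general critical matrices. Section \ref{sec:conclusion} contains concluding remarks. All proofs are collected in the Appendix.

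\section{Basic Concepts and Earlier Results}\label{sec:def}

\subsection{The Setting}

We use the framework of \cite{KT}. There are $M\geq2$ groups and $N=N_1+\cdots+N_M$ voters. Voter $i$ in group $\lambda$ casts the vote $X_{\lambda i}\in\{-1,1\}$.

\begin{defn}
The \emph{voting margins} are $S_\lambda:=\sum_{i=1}^{N_\lambda}X_{\lambda i}$ and $S:=\sum_\lambda S_\lambda$. The \emph{council vote} $\chi_\lambda$ of group $\lambda$ equals $1$ if $S_\lambda>0$ and $-1$ otherwise.
\end{defn}

\subsection{Mean-Field Model}

\begin{defn}
Let $\bJ=(J_{\lambda\nu})$ be a positive semi-definite $M\times M$ matrix. In the MFM with \emph{coupling matrix} $\bJ$, the probability of a voting configuration is proportional to
\[
\exp\Big(\frac12\sum_{\lambda,\nu=1}^M J_{\lambda\nu}\,\frac{S_\lambda}{\sqrt{N_\lambda}}\,\frac{S_\nu}{\sqrt{N_\nu}}\Big).
\]
The coupling is \emph{weak} if $\bI-\bJ$ is positive definite, \emph{critical} if $\bI-\bJ$ is positive semi-definite and singular, and \emph{strong} otherwise.
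\end{defn}

The \emph{balanced} matrix $\bJ(J_0,\jj)$ has diagonal entries $J_0$ and off-diagonal entries $\jj$. It describes a \emph{friendly world} if $0\leq\jj\leq J_0$ and a \emph{hostile world} if $\jj<0$. In a friendly world, the coupling is weak for $J_0+(M-1)\jj<1$ and critical for $J_0+(M-1)\jj=1$.

\subsection{Democracy Deficit and Optimal Weights}

\begin{defn}
The \emph{optimal weights} $w=(w_1,\ldots,w_M)\in\IR^M$ are those which minimise the \emph{democracy deficit} $\IE\big[(S-\sum_\lambda w_\lambda\chi_\lambda)^2\big]$.
\end{defn}

They are characterised by the linear equations
\begin{equation}\label{eq:LES}
Aw=b,\qquad A_{\lambda\nu}:=\IE(\chi_\lambda\chi_\nu),\qquad b_\lambda:=\IE(\chi_\lambda S).
\end{equation}
Every pattern of council votes has positive probability, so $A$ is positive definite and $w$ is unique. Throughout the paper, $w$ is this exact solution for the given finite population.

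\subsection{The Theorem of Kirsch and Toth}

Fix $M$ and a friendly world with weak coupling, and let $N_\lambda/N\to\alpha_\lambda>0$. By the main theorem of \cite{KT}, the optimal weights are asymptotically proportional to
\begin{equation}\label{eq:KT}
(1-\tau)\big(1+(M-1)\rho_0\big)\sqrt{\alpha_\lambda}+(\tau-\rho_0)\sum_\nu\sqrt{\alpha_\nu},
\end{equation}
where
\[
\tau:=\frac{\jj}{1-J_0-(M-2)\jj},\qquad \rho_0:=\frac2\pi\arcsin\tau .
\]

\section{Optimal Weights for Finite Populations}\label{sec:finite}

\subsection{Basics}

In this section, we assume
\begin{equation}\label{eq:ass}
0<\jj\leq J_0,\qquad J_0+(M-1)\jj\leq1.
\end{equation}
We describe the coupling by the parameters
\[
\theta:=1-J_0+\jj\in(0,1],\qquad \eps:=\frac{1-J_0-(M-1)\jj}{\jj}=\frac{\theta}{\jj}-M\geq0 .
\]
Thus $\tau=1/(1+\eps)$, and the critical case is $\eps=0$. The populations enter through
\[
x_\lambda:=\sqrt{N_\lambda/\theta},\qquad \eta:=\sum_\lambda x_\lambda,\qquad n_\lambda:=\theta^2N_\lambda,\qquad n:=\min_\lambda n_\lambda,\qquad H:=\sum_\lambda\frac1{n_\lambda}.
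\]
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $g:=2\Phi-1$.

\begin{defn}\label{def:D}
For an even probability density $f$ on $\IR$ with finite first moment, set
\[
\rho:=\int g(t)^2f(t)\dd t,\qquad \kappa:=\int g'(t)f(t)\dd t,\qquad \beta:=\int t\,g(t)f(t)\dd t,
\]
\[
D_1(f):=\frac{\kappa}{1-\rho},\qquad D_2(f):=\frac{\beta(1-\rho)-\kappa\rho}{(1-\rho)\big(1+(M-1)\rho\big)} .
\]
\end{defn}

\begin{lem}\label{lem:D}
For every such $f$, we have $\kappa\rho\leq\frac2\pi\,\beta(1-\rho)$. In particular, $D_1(f)$ and $D_2(f)$ are positive.
\end{lem}

The proof is in Section \ref{app:elementary}. Let $f^*$ be the probability density proportional to
\[
\exp\Big(-\frac{\eps t^2}{2}-\frac{Ht^4}{12}\Big).
\]
It approximates the law of a random field which acts on all groups at once. The quartic term is a finite-population effect, and it keeps $f^*$ well defined at $\eps=0$. Our approximate weights and our error parameter are
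\begin{equation}\label{eq:wstar}
w^*_\lambda:=D_1(f^*)\,x_\lambda+D_2(f^*)\,\eta,\qquad\quad \delta:=\frac{1+M\sigma}{n}+\frac{H}{\eps+\sqrt H},
\end{equation}
where $\sigma:=\tau$ if all $N_\lambda$ are odd and $\sigma:=1$ otherwise. Parity appears because the tie-breaking rule biases all groups of even size in the same direction.

\subsection{Friendly World}

\begin{thm}\label{thm:friendly}
There are absolute constants $c,C>0$ with the following property. Let $M\geq2$ and $N_1,\ldots,N_M$ be arbitrary, and let $\bJ(J_0,\jj)$ satisfy \eqref{eq:ass}. If $\delta\leq c$, then
\[
|w_\lambda-w^*_\lambda|\leq C\,\delta\,w^*_\lambda\qquad\text{for all }\lambda=1,\ldots,M.
\]
\end{thm}

\begin{proof}
See Section \ref{app:main}.
\end{proof}

Since $H\leq M/n$, we have $\delta\leq3\sqrt{M/n}$ whenever $M\leq n$. Hence, if $M$ is small compared with $\theta^2N_{\min}$, all optimal weights are positive and close to a constant plus a multiple of $\sqrt{N_\lambda}$. The error is relative to each group's own weight, so the statement is informative for the smallest group as well.

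The next corollary shows that the theorem contains \eqref{eq:KT}, and it evaluates the weights at the critical coupling.

\begin{cor}\label{cor:friendly}
Assume \eqref{eq:ass}. Each statement below holds with an absolute implied constant, provided that the quantity inside $O(\cdot)$ is smaller than a suitable absolute constant.
\begin{enumerate}
\item Let $\eps>0$, and let $w^0$ be defined like $w^*$, with $f^*$ replaced by the density of $\mathcal N(0,1/\eps)$. Then $w^0$ is proportional to \eqref{eq:KT} with $\alpha_\lambda=N_\lambda/N$, and
\[
w_\lambda=w_\lambda^0\,\big(1+O(\delta+H/\eps^2)\big).
\]
\item If $J_0+(M-1)\jj\leq1-a$ with $a>0$ and all $N_\lambda$ are odd, then for every $M$
\[
w_\lambda=w_\lambda^0\,\big(1+O(a^{-4}N_{\min}^{-1})\big).
\]
\item If $\eps=0$, then
\[
w_\lambda=\bigg(\frac{\sqrt\pi}{2}\,x_\lambda+\frac{\sqrt\pi}{\Gamma(1/4)}\Big(\frac{12}{H}\Big)^{1/4}\frac{\eta}{M}\bigg)\big(1+O(M/n+H^{1/4})\big).
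\]
\end{enumerate}
\end{cor}

\begin{proof}
See Section \ref{app:main}.
\end{proof}

For a fixed critical matrix and groups of comparable size, the constant summand in part 3 has order $N^{3/4}$ and dominates. Asymptotically, every group then receives the same weight.

\subsection{Many Groups}

We now show what can happen when $M$ is as large as the smallest population. The examples have $J_0=\jj$, so that $\theta=1$ and $n=N_{\min}$.

\begin{thm}\label{thm:sharp}
Fix $\eps\geq0$ and $\gamma>0$. Let $J_0=\jj=1/(M+\eps)$, $N_1=n$, and $N_2=\cdots=N_M=n^2$, where $n\to\infty$ through odd integers and $M/n\to\gamma$. Then $w_2>0$ for large $n$, and
\[
\frac{w_1}{w_2}-\frac{w_1^*}{w_2^*}\longrightarrow-\gamma\Lambda .
\]
Here $\Lambda=1/48$ if $\eps=0$. If $\eps>0$, then, with $\omega:=\arcsin\tau$,
\[
\Lambda=\frac{(1-\tau)^2\,(\tan^3\omega+3\tan\omega-3\omega)}{6\pi-12\omega}>0 .
\]
If $\gamma\Lambda>1$, then $w_1<0$ for large $n$.
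\end{thm}

\begin{proof}
See Section \ref{app:sharp}.
\end{proof}

In these examples $\delta\to\gamma\tau$, so the term $M\tau/n$ cannot be omitted from $\delta$. The theorem also shows that negative weights, which in \cite{KT} arise from antagonism between groups, can occur when all couplings are positive and equal.

\subsection{Split World}

In a split world, each group belongs to one of two clusters, indicated by $\zeta_\lambda\in\{-1,1\}$. The coupling matrix has entries $J_{\lambda\lambda}=J_0$ and $J_{\lambda\nu}=\zeta_\lambda\zeta_\nu\jj$ for $\lambda\neq\nu$. Set $\bar\eta:=\sum_\lambda\zeta_\lambda x_\lambda$.

\begin{thm}\label{thm:split}
There are absolute constants $c,C>0$ such that, in every split world which satisfies \eqref{eq:ass} and $\delta\leq c$,
\[
\big|w_\lambda-D_1(f^*)\,x_\lambda-\zeta_\lambda D_2(f^*)\,\bar\eta\big|\leq C\,\delta\,w_\lambda^*\qquad\text{for all }\lambda=1,\ldots,M.
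\]
\end{thm}

\begin{proof}
See Section \ref{app:main}.
\end{proof}

The two summands may now cancel, which is why the error is measured against the friendly world weights \eqref{eq:wstar}.

\section{Optimal Weights for the Critical Regime}\label{sec:critical}

\subsection{Basics}

In this section, $M$ is fixed, $N_\lambda/N\to\alpha_\lambda>0$, and $\bJ$ is an arbitrary critical coupling matrix. We allow the model with $N$ voters to have a coupling matrix $\bJ_N$ such that
\begin{equation}\label{eq:window}
\sqrt N\,(\bJ_N-\bJ)\longrightarrow B
\end{equation}
for some matrix $B$. The case of a fixed matrix corresponds to $B=0$.

Let $K:=\bI-\bJ$ and $\cK:=\ker K\neq\{0\}$. Let $Z$ be a random vector in $\cK$ with density proportional to
\[
\exp\Big(\frac12\langle z,Bz\rangle-\sum_\lambda\frac{z_\lambda^4}{12\alpha_\lambda}\Big),\qquad z\in\cK.
\]
Let $G$ be an independent Gaussian vector in $\cK^\perp$ with density proportional to $\exp(-\frac12\langle h,Kh\rangle)$. Its covariance matrix is the pseudo-inverse of $K$.

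\begin{defn}
A group $\lambda$ is \emph{neutral} if $z_\lambda=0$ for all $z\in\cK$. Two non-neutral groups $\lambda,\nu$ belong to the same \emph{bloc} if $z_\lambda$ and $z_\nu$ are proportional as functions on $\cK$. We choose a representative $\mu$ from each bloc and call the bloc $C_\mu$. For $\lambda,\nu\in C_\mu$, we define $u_\lambda\neq0$ by $z_\lambda=u_\lambda z_\mu$ on $\cK$, and
\[
d_{\lambda\nu}:=\sqrt{\Var\big(G_\lambda/u_\lambda-G_\nu/u_\nu\big)} .
\]
\end{defn}

\begin{lem}\label{lem:unique}
\begin{enumerate}
\item There are unique numbers $W_\mu$, one for each bloc, which minimise
\[
\IE\Big[\Big(\sum_\lambda\sqrt{\alpha_\lambda}\,Z_\lambda-\sum_\mu W_\mu\sgn Z_\mu\Big)^2\Big].
\]
\item For each bloc, there are unique real numbers $p_\lambda$, $\lambda\in C_\mu$, such that
\begin{equation}\label{eq:shares}
\sum_{\nu\in C_\mu}p_\nu=1\qquad\text{and}\qquad\sum_{\nu\in C_\mu}d_{\lambda\nu}\,p_\nu\ \text{ is the same for all }\lambda\in C_\mu .
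\end{equation}
\end{enumerate}
\end{lem}

The proof is in Section \ref{app:critical}.

\subsection{General Coupling Matrices}

\begin{thm}\label{thm:critical}
Let $M$ be fixed, let $N_\lambda/N\to\alpha_\lambda>0$, and let \eqref{eq:window} hold with a critical matrix $\bJ$. Then
\[
\lim_{N\to\infty}\frac{w_\lambda}{N^{3/4}}=\begin{cases}\sgn(u_\lambda)\,W_\mu\,p_\lambda,&\text{if }\lambda\in C_\mu,\\ 0,&\text{if $\lambda$ is neutral.}\end{cases}
\]
\end{thm}

\begin{proof}
See Section \ref{app:critical}.
\end{proof}

Two scales are visible in this formula. The bloc totals $W_\mu$ are fixed by typical votes, with margins of order $N^{3/4}$. In such votes, each bloc acts as a unit, up to the signs of the $u_\lambda$. The shares $p_\lambda$ are fixed by the votes in which a bloc breaks apart, and these have probability of order $N^{-1/4}$. The shares depend neither on the populations nor on $B$.

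In a critical hostile world with $M\geq3$, we have $\cK=\{z:\sum_\lambda z_\lambda=0\}$, and every group is a bloc of its own. In a critical split world, there is a single bloc, and the limit is a positive multiple of $\zeta_\lambda\sum_\nu\zeta_\nu\sqrt{\alpha_\nu}$.

\subsection{Non-Negative Coupling}

\begin{cor}\label{cor:resistance}
In Theorem \ref{thm:critical}, suppose that $\bJ$ is irreducible with non-negative entries, and let $u$ be its Perron eigenvector. Then $w_\lambda/\sum_\nu w_\nu\to p_\lambda$, where $p$ solves \eqref{eq:shares} on $\{1,\ldots,M\}$, and $d_{\lambda\nu}^2$ is the effective resistance between $\lambda$ and $\nu$ in the network with conductances $u_\lambda J_{\lambda\nu}u_\nu$.
\end{cor}

\begin{proof}
See Section \ref{app:critical}.
\end{proof}

Equations of the type \eqref{eq:shares} are known in metric geometry. With the resistance itself in place of its square root, they define the resistance curvature of Devriendt and Lambiotte \cite{DL}. For other metrics, see Steinerberger \cite{St} and Roff and Willerton \cite{RW}.

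As an example, let group $1$ be a hub: $J_{\lambda\lambda}=1/2$ for all $\lambda$, $J_{1\lambda}=J_{\lambda1}=1/(2\sqrt{M-1})$ for $\lambda\geq2$, and all other entries vanish. This matrix is positive semi-definite and critical. The network is a star with equal conductances, so \eqref{eq:shares} gives $p_\lambda>0$ and
\[
p_1/p_\lambda=(M-1)-(M-2)\sqrt2\qquad\text{for }\lambda\geq2.
\]
For $M\geq5$, the limiting weight of the hub is negative, whatever its share of the population.

\section{Conclusion}\label{sec:conclusion}

In a friendly world with weak or critical coupling, the optimal weights are close to a constant plus a square root term as long as $M$ is small compared with $\theta^2N_{\min}$. One formula covers the whole passage from nearly independent groups to the critical coupling. With many groups and a coupling close to critical, the law can break down. For a fixed number of groups of comparable size, the rescaled optimal weights converge at every critical coupling matrix, even when the limit of \eqref{eq:LES} is singular.

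Our error bounds cover the friendly and the split world only. We have not obtained such bounds for the hostile world or for general matrices. We have not computed the absolute constants, and we do not claim that the second summand of $\delta$ is optimal. Fixed strong couplings are outside the scope of this paper.

\appendix
\section{Appendix}

In Sections \ref{app:elementary}--\ref{app:main}, the letters $c,C$ and the symbol $O(\cdot)$ refer to absolute positive constants, which may change from line to line. We write $a\asymp b$ for $cb\leq a\leq Cb$, and we set $\sgn0:=0$.

\subsection{Two Elementary Estimates}\label{app:elementary}

Chebyshev's integral inequality states that two increasing functions of one real random variable are non-negatively correlated.

\begin{proof}[Proof of Lemma \ref{lem:D}]
For $t>0$, the number $1-g(t)^2$ is the probability that a standard normal vector in the plane lies outside $[-t,t]^2$. In polar coordinates,
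\[
1-g(t)^2=\frac4\pi\int_0^{\pi/4}\exp\Big(-\frac{t^2}{2\cos^2\vartheta}\Big)\dd\vartheta .
\]
Differentiate in $t$. The factor $\cos^{-2}\vartheta$ increases in $\vartheta$ and has mean $4/\pi$ on $[0,\pi/4]$, while the exponential decreases. Chebyshev's inequality gives $2gg'\leq\frac4\pi t(1-g^2)$. Thus $g'\leq\frac2\pi q(1-g^2)$, where $q(t):=t/g(t)$. Since $g$ is concave on $[0,\infty)$, the function $q$ increases in $|t|$, as does $g^2$. Two more applications of Chebyshev's inequality yield
\[
\kappa\leq\frac2\pi(1-\rho)\int qf,\qquad \rho\int qf\leq\int qg^2f=\beta.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:binom}
Let $L\geq1$ be an integer. Whenever $(L+y\sqrt L)/2\in\{0,\ldots,L\}$,
\[
\binom{L}{(L+y\sqrt L)/2}=c_L\exp\Big(-\frac{y^2}2+r_Ly^2-Q_L(y)\Big),
\]
where $c_L$ and $r_L$ do not depend on $y$, $0\leq r_L\leq1/L$, and $Q_L(y)\geq cy^4/L$. For $y^2\leq L/4$,
\[
Q_L(y)=\frac{y^4}{12L}\Big(1+O\Big(\frac{1+y^2}{L}\Big)\Big).
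\]
\end{lem}

\begin{proof}
By the product formula for the Gamma function, the binomial coefficient equals $c_L\prod_{j\geq1}(1-z_j)$, where $c_L=L!/\Gamma(L/2+1)^2$ and $z_j=Ly^2/(L+2j)^2\leq y^2/L$. Put $Q_L:=\sum_j(-\ln(1-z_j)-z_j)$. Each summand is at least $z_j^2/2$, and it equals $\frac12z_j^2(1+O(z_j))$ if $z_j\leq1/4$. The claims now follow from the integral comparisons
\[
\frac1{2(L+2)}\leq\sum_{j\geq1}\frac1{(L+2j)^2}\leq\frac1{2L},\qquad \frac1{6(L+2)^3}\leq\sum_{j\geq1}\frac1{(L+2j)^4}\leq\frac1{6L^3}.\qedhere
\]
\end{proof}

\subsection{A Single Group in an External Field}\label{app:single}

From here to the end of Section \ref{app:main}, we consider a split world satisfying \eqref{eq:ass}. The friendly world is the case $\zeta_\lambda=1$ for all $\lambda$. Set $U_\lambda:=\zeta_\lambda S_\lambda/x_\lambda$. For $t\in\IR$, let $P_t$ be the law on the configurations of group $\lambda$ which is proportional to
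\[
\exp\Big(\frac{(1-\theta)S_\lambda^2}{2N_\lambda}+tU_\lambda\Big),
\]
and let $E_t$ be its expectation. We define
\begin{gather*}
F_\lambda(t):=E_0\,e^{tU_\lambda},\qquad\psi_\lambda(t):=\frac{t^2}2-\ln F_\lambda(t),\qquad m_\lambda(t):=E_tU_\lambda=t-\psi_\lambda'(t),\\
g_\lambda(t):=E_t\sgn U_\lambda,\qquad e_\lambda(t):=P_t(U_\lambda=0).
\end{gather*}
The functions $\psi_\lambda,e_\lambda$ are even, and $m_\lambda,g_\lambda$ are odd. Moreover, $\psi_\lambda(0)=0$, $m_\lambda$ is increasing, and $e_\lambda=0$ if $N_\lambda$ is odd.

We use two published results on log-concavity. By Pr\'ekopa's theorem \cite{Prekopa}, marginals of log-concave functions are log-concave. By Theorem 5.1 of Brascamp and Lieb \cite{BL}, if the density of $Y$ is a normal density of variance $v$ times a log-concave function, then $\IE|Y-\IE Y|^k\leq v^{k/2}\,\IE|\xi|^k$ for all $k\geq1$, where $\xi$ is standard normal.

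\begin{lem}\label{lem:psi}
The function $\psi_\lambda$ is convex, and for $t\geq0$
\[
0\leq\psi_\lambda'(t)\leq\min\Big(t,\frac{t+t^3}{n_\lambda}\Big),\qquad\Big|\psi_\lambda(t)-\frac{t^4}{12n_\lambda}\Big|\leq C\Big(\frac{t^2}{n_\lambda}+\frac{t^6}{n_\lambda^2}\Big).
\]
\end{lem}

\begin{proof}
Write $L=N_\lambda$, $a=1-\theta$, and $\psi=\psi_\lambda$. Let
\[
V(y):=\frac{y^2}{2\theta}-L\ln\cosh\frac{y}{\sqrt{\theta L}},\qquad\text{so that}\qquad V''(y)=\frac1\theta\tanh^2\frac{y}{\sqrt{\theta L}}\geq0.
\]
From $0\leq z^2-\tanh^2z\leq z^4$ and $\theta\leq1$, we get
\begin{equation}\label{eq:V}
0\leq y^2/n_\lambda-V''(y)\leq y^4/n_\lambda^2 .
\end{equation}
Insert $\exp(aS_\lambda^2/(2L))=\IE\exp(\sqrt{a/L}\,\xi\,\zeta_\lambda S_\lambda)$ and sum over the votes. This shows that $F_\lambda(t)$ is proportional to $\IE\exp(y^2/(2\theta)-V(y))$ with $y=\theta t+\sqrt{a\theta}\,\xi$. Completing the square gives
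\[
e^{-\psi(t)}=\text{const}\cdot\IE\,e^{-V(t+\sqrt a\,\xi)} .
\]
By Pr\'ekopa's theorem, $\psi$ is convex. Let $t\geq0$. Then $\psi'(t)\geq0$, and $\psi'(t)\leq t$ because $m_\lambda(t)\geq0$.

Let $\langle\cdot\rangle$ denote the expectation under the law of $Y=t+\sqrt a\,\xi$ reweighted by $e^{-V(Y)}$. Differentiation and Gaussian integration by parts give
\[
\psi'=\langle V'(Y)\rangle,\qquad\psi''\leq\langle V''(Y)\rangle,\qquad\bar y:=\langle Y\rangle=t-a\psi'(t)\in[0,t].
\]
By the Brascamp--Lieb inequality, $\langle|Y-\bar y|^k\rangle\leq\IE|\xi|^k$; this is trivial if $a=0$. With \eqref{eq:V}, we obtain $\psi''(t)\leq(1+t^2)/n_\lambda$, which proves the first claim.

Next, \eqref{eq:V} gives $\psi'=\langle Y^3\rangle/(3n_\lambda)+O((1+t^5)/n_\lambda^2)$. Here $\langle Y^3\rangle=\bar y^3+O(1+t)$ and $0\leq t^3-\bar y^3\leq3t^2\psi'(t)$. Therefore, for $t\geq1$,
\[
\Big|\psi'(t)-\frac{t^3}{3n_\lambda}\Big|\leq C\Big(\frac t{n_\lambda}+\frac{t^5}{n_\lambda^2}\Big).
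\]
For $t\leq1$, the same bound follows from the first claim. Integration proves the second claim.
\end{proof}

\begin{lem}\label{lem:response}
There is an absolute constant $n_0$ such that, if $n_\lambda\geq n_0$, then for all $t\in\IR$
\[
|g_\lambda'(t)-g'(t)|\leq\frac{Ce^{-|t|}}{n_\lambda},\qquad|g_\lambda(t)-g(t)|\leq\frac{C|t|e^{-|t|}}{n_\lambda},\qquad e_\lambda(t)\leq\frac{Ce^{-|t|}}{\sqrt{n_\lambda}} .
\]
\end{lem}

\begin{proof}
We may assume $t\geq0$. Write $L=N_\lambda$. The variable $U_\lambda$ takes values in $h\mathbb Z$ or in $h(\mathbb Z+\frac12)$, where $h^2=4\theta/L\leq4/n_\lambda$. By Lemma \ref{lem:binom}, $P(u):=P_0(U_\lambda=u)$ is proportional to
\[
\tilde P(u):=\exp\big(-u^2/2+r_Lu^2/\theta-Q_L(u/\sqrt\theta)\big),
\]
where $r_L/\theta\leq1/n_\lambda$. Set $\tilde P:=0$ at lattice points outside the range of $U_\lambda$. For $u^2\leq n_\lambda/4$, we have $0\leq Q_L(u/\sqrt\theta)\leq Cu^4/n_\lambda$. For $u^2>n_\lambda/4$, we use $\tilde P(u)\leq e^{-u^2/4}$ and $1\leq4u^2/n_\lambda$. In both cases,
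\[
|\tilde P(u)-e^{-u^2/2}|\leq Ce^{-u^2/8}/n_\lambda .
\]
The midpoint and trapezoidal rules with mesh $h$ approximate $\int_0^\infty\phi$ with an error of at most $h^2\int_0^\infty|\phi''|$. Applying this to the normalising constant gives $|P(u)-h\varphi(u)|\leq Che^{-u^2/8}/n_\lambda$. Applying it to $\phi(u)=u^je^{-tu}\varphi(u)$ then gives, for $j=0,1$,
\begin{equation}\label{eq:ell}
\ell_j(t):=\sideset{}{'}\sum_{u\geq0}u^je^{-tu}P(u)=\int_0^\infty u^je^{-tu}\varphi(u)\dd u+O\Big(\frac{1+t^2}{n_\lambda}\Big).
\end{equation}
The prime means that a term with $u=0$ is counted with weight $1/2$.

By the symmetry of $P$,
\[
g_\lambda=1-2\ell_0/F_\lambda,\qquad g_\lambda'=2(\ell_1+m_\lambda\ell_0)/F_\lambda .
\]
The same formulas hold for $g$ if $\ell_j$, $m_\lambda$, and $F_\lambda$ are replaced by the integral in \eqref{eq:ell}, $t$, and $e^{t^2/2}$. For $n_\lambda\geq30$, Lemma \ref{lem:psi} gives $m_\lambda(3)\geq2$. Since $m_\lambda=(\ln F_\lambda)'$ is increasing, $1/F_\lambda(t)\leq Ce^{-2t}$. Moreover,
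\[
0\leq\frac1{F_\lambda}-e^{-t^2/2}\leq\frac{\psi_\lambda}{F_\lambda}\leq\frac{C(t^2+t^4)e^{-2t}}{n_\lambda},\qquad 0\leq t-m_\lambda\leq\frac{t+t^3}{n_\lambda}.
\]
Together with \eqref{eq:ell}, these bounds show that $n_\lambda|g_\lambda'-g'|$ is at most a fixed polynomial in $t$ times $e^{-2t}$. This proves the first claim. The function $g_\lambda-g$ vanishes at $0$ and at $\infty$, so $|g_\lambda-g|\leq C\min(t,e^{-t})/n_\lambda$, which implies the second claim. The third follows from $e_\lambda=P(0)/F_\lambda$ and $P(0)\leq Ch$.
\end{proof}

\subsection{The Common Field}\label{app:field}

The exponent in the definition of the MFM equals
\[
\sum_\lambda\frac{(1-\theta)S_\lambda^2}{2N_\lambda}+\frac{\jj}{2\theta}\Big(\sum_\lambda U_\lambda\Big)^2 .
\]
The exponential of the last term is proportional to $\int\exp\big(-\theta t^2/(2\jj)+t\sum_\lambda U_\lambda\big)\dd t$. We may therefore introduce a random variable $T$ such that, given $T=t$, the groups are independent with laws $P_t$. Since $\theta/\jj=M+\eps$, the density $f$ of $T$ is proportional to $e^{-\Psi}$, where
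\[
\Psi(t):=\frac{\eps t^2}2+\sum_\lambda\psi_\lambda(t).
\]
From now on, $\rho,\kappa,\beta,D_1,D_2$ refer to this density $f$. The scale of $T$ is
\[
s:=(\eps+\sqrt H)^{-1/2},
\]
and the second summand of $\delta$ is $Hs^2$. With a small absolute constant $c_0\leq1$, we assume
\begin{equation}\label{eq:small}
n\geq n_0,\qquad Hs^2\leq c_0 .
\end{equation}
This holds whenever $\delta$ is small enough.

\begin{lem}\label{lem:field}
Assume \eqref{eq:small}, and let $\bar f(t):=s^{-1}e^{-|t|/(48s)}$. Then $f\leq C\bar f$, $|f-f^*|\leq CHs^2\bar f$, and
\begin{gather}
\rho\asymp\tau,\qquad1-\rho\asymp\kappa\asymp\frac1{1+s},\qquad\beta\asymp\tau(1+s),\qquad D_1\asymp1,\qquad D_2\asymp\frac\beta{1+M\tau},\label{eq:orders}\\
\IE\,e^{-|T|}\leq C(1-\rho),\qquad\IE\big(T^2e^{-|T|}\big)\leq C\tau(1-\rho),\qquad\IE|T^3g(T)|\leq Cs^2\beta.\label{eq:moments}
\end{gather}
Replacing $f$ by $f^*$ changes each of $\rho,1-\rho,\kappa,\beta,D_1,D_2$ by a factor $1+O(Hs^2)$.
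\end{lem}

\begin{proof}
Let $\Psi^*(t):=\eps t^2/2+Ht^4/12$ and $q:=\sqrt H s^2\in(0,1]$. Then $\Psi^*(su)=(1-q)u^2/2+q^2u^4/12$, so $1/12\leq\Psi^*(s)\leq1/2$. By Lemma \ref{lem:psi}, $\sum_\lambda n_\lambda^{-2}\leq H^2$, and $Hs^4\leq1$,
\[
|\Psi(su)-\Psi^*(su)|\leq CHs^2(u^2+u^6).
\]
For small $c_0$, this gives $1/24\leq\Psi(s)\leq1$. Both $\Psi(su)$ and $\Psi^*(su)$ are even and convex in $u$ and vanish at $0$. Hence they lie in $[0,1]$ for $|u|\leq1$, and they are at least $|u|/24$ for $|u|\geq1$. It follows that
\[
\big|e^{-\Psi(su)}-e^{-\Psi^*(su)}\big|\leq CHs^2e^{-|u|/48}
\]
and that both normalising constants are of order $s$. This proves the two bounds on $f$, and also $f\geq c/s$ on $[-s,s]$.

Since $Hs^2\leq1$, we have $2\sqrt H\leq1+H\leq1+\eps+\sqrt H$. Thus $\sqrt H\leq1+\eps$, and so $\tau\asymp\min(s^2,1)$. Now $g^2\asymp\min(t^2,1)$ and $tg\asymp\min(t^2,|t|)$. The functions $1-g^2$ and $g'$ are at most $Ce^{-|t|}$, and at least $c$ on $[-1,1]$. Integrating against the upper and lower bounds on $f$ gives the orders of $\rho,1-\rho,\kappa,\beta$. The upper bound also gives \eqref{eq:moments}.

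The integrals of these four functions against $\bar f$ have the same orders as those against $f$. Therefore, passing to $f^*$ changes $\rho,1-\rho,\kappa,\beta$ by factors $1+O(Hs^2)$. By Lemma \ref{lem:D}, the numerator of $D_2$ lies between $(1-2/\pi)\beta(1-\rho)$ and $\beta(1-\rho)$. This yields the statements about $D_1$ and $D_2$.
\end{proof}

\subsection{Entries of the Linear Equation System}\label{app:entries}

Set $\tilde\chi_\lambda:=\zeta_\lambda\chi_\lambda$ and $\tilde w_\lambda:=\zeta_\lambda w_\lambda$. Then \eqref{eq:LES} reads $\tilde A\tilde w=\tilde b$, with $\tilde A_{\lambda\nu}=\IE(\tilde\chi_\lambda\tilde\chi_\nu)$ and $\tilde b_\lambda=\IE(\tilde\chi_\lambda S)$. We have
\[
S=\sum_\nu\zeta_\nu x_\nu U_\nu,\qquad E_t\tilde\chi_\lambda=g_\lambda-\zeta_\lambda e_\lambda,\qquad E_t(\tilde\chi_\lambda U_\lambda)=E_t|U_\lambda|=g_\lambda'+g_\lambda m_\lambda .
\]
Odd functions of $T$ have mean zero. By conditional independence, for $\lambda\neq\nu$,
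\begin{equation}\label{eq:exact}
\tilde A_{\lambda\nu}=\IE(g_\lambda g_\nu)+\zeta_\lambda\zeta_\nu\,\IE(e_\lambda e_\nu),\qquad\tilde b_\lambda=\zeta_\lambda x_\lambda\,\IE g_\lambda'+\sum_{\mu=1}^M\zeta_\mu x_\mu\,\IE(g_\lambda m_\mu),
\end{equation}
where all functions are evaluated at $T$.

\begin{prop}\label{prop:entries}
Assume \eqref{eq:small}. Let $\iota:=0$ if all group sizes are odd and $\iota:=1$ otherwise. Then, for $\lambda\neq\nu$,
\[
|\tilde A_{\lambda\nu}-\rho|\leq C(1-\rho)\Big(\frac\tau n+\frac{\iota}{\sqrt{n_\lambda n_\nu}}\Big).
\]
Moreover, $\tilde b_\lambda=\kappa\zeta_\lambda x_\lambda+\beta\bar\eta+R_0+R_\lambda$, where $R_0$ does not depend on $\lambda$, and
\[
|R_0|\leq C\beta\eta\Big(\frac1n+Hs^2\Big),\qquad|R_\lambda|\leq C(1-\rho)\,\frac{x_\lambda+\tau\eta}{n}.
\]
\end{prop}

\begin{proof}
Write $g_\lambda g_\nu-g^2=(g_\lambda-g)g_\nu+g(g_\nu-g)$, and note that $|g|,|g_\nu|,|m_\nu|\leq C|t|$. The first bound then follows from \eqref{eq:exact}, Lemma \ref{lem:response}, and \eqref{eq:moments}. The decomposition of $\tilde b_\lambda$ holds with
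\[
R_0:=-\sum_\mu\zeta_\mu x_\mu\,\IE(g\psi_\mu'),\qquad R_\lambda:=\zeta_\lambda x_\lambda\,\IE(g_\lambda'-g')+\sum_\mu\zeta_\mu x_\mu\,\IE\big((g_\lambda-g)m_\mu\big).
\]
Lemma \ref{lem:psi} and \eqref{eq:moments} give $|R_0|\leq C\beta\eta(1+s^2)/n$, and $1/n\leq H$. The bound on $R_\lambda$ follows from Lemma \ref{lem:response} and \eqref{eq:moments}.
\end{proof}

Every error term except $R_0$ carries the factor $1-\rho$, which is the small eigenvalue of the approximating matrix below. The term $R_0$ is the same in all equations, so it meets only the large eigenvalue. This is why the estimates survive at the critical coupling.

\subsection{Proof of Theorems \ref{thm:friendly} and \ref{thm:split} and Corollary \ref{cor:friendly}}\label{app:main}

Theorem \ref{thm:friendly} is the case $\zeta_\lambda\equiv1$ of the following argument. Let $\one:=(1,\ldots,1)^T$ and $A^0:=(1-\rho)\bI+\rho\one\one^T$. Then
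\begin{equation}\label{eq:inverse}
(A^0)^{-1}y=\frac1{1-\rho}\Big(y-\frac{\rho\sum_\nu y_\nu}{1+(M-1)\rho}\,\one\Big),\qquad(A^0)^{-1}\one=\frac{\one}{1+(M-1)\rho}.
\end{equation}
Hence the vector $v_\lambda:=D_1\zeta_\lambda x_\lambda+D_2\bar\eta$ satisfies $(A^0v)_\lambda=\kappa\zeta_\lambda x_\lambda+\beta\bar\eta$. With $R:=(R_1,\ldots,R_M)^T$, we obtain
\begin{equation}\label{eq:pert}
\tilde w-v=(A^0)^{-1}\big(R_0\one+R-(\tilde A-A^0)\tilde w\big).
\end{equation}

Let $\bar w_\lambda:=D_1x_\lambda+D_2\eta$, and define the norm $\|y\|:=\max_\lambda|y_\lambda|/\bar w_\lambda$. Then $\|v\|\leq1$. By \eqref{eq:orders}, $\tau\leq C\beta\leq C(1+M\tau)D_2$. Since $\sum_\nu\bar w_\nu=D_1\eta+MD_2\eta$, it follows that, for all $\lambda$,
\begin{equation}\label{eq:key}
x_\lambda\leq C\bar w_\lambda,\qquad\tau\eta+\beta\eta+\tau\sum_\nu\bar w_\nu\leq C(1+M\tau)\,\bar w_\lambda .
\end{equation}
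We also have $1+(M-1)\rho\asymp1+M\tau$. So \eqref{eq:inverse}, \eqref{eq:key}, and Proposition \ref{prop:entries} give
\[
\|(A^0)^{-1}y\|\leq\frac{C\|y\|}{1-\rho},\qquad\|(A^0)^{-1}R_0\one\|\leq C\delta,\qquad\|R\|\leq C(1-\rho)\delta .
\]
The identity $x_\nu/\sqrt{n_\lambda n_\nu}=x_\lambda/n_\lambda$ implies $\bar w_\nu/\sqrt{n_\lambda n_\nu}\leq\bar w_\lambda/n$. The matrix $\tilde A-A^0$ has zero diagonal, so
\[
\sum_\nu|\tilde A_{\lambda\nu}-A^0_{\lambda\nu}|\,\bar w_\nu\leq C(1-\rho)\,\frac{1+M\tau+\iota M}{n}\,\bar w_\lambda\leq C(1-\rho)\,\delta\,\bar w_\lambda .
\]
Inserting these bounds into \eqref{eq:pert} yields
\[
\|\tilde w-v\|\leq C\delta\,(1+\|\tilde w\|)\leq C\delta\,(2+\|\tilde w-v\|).
\]
For small $\delta$, we conclude that $\|\tilde w-v\|\leq C\delta$. By Lemma \ref{lem:field}, replacing $D_j$ by $D_j(f^*)$ changes $v_\lambda$ and $\bar w_\lambda$ by at most $C\delta\bar w_\lambda$. Multiplication by $\zeta_\lambda$ completes the proof of both theorems. \qed

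\begin{proof}[Proof of Corollary \ref{cor:friendly}]
1. For the density of $\mathcal N(0,1/\eps)$, the arcsine formula for Gaussian signs gives $\rho=\rho_0$, and integration by parts gives $\beta=\kappa/\eps$. Hence $\beta(1-\rho)-\kappa\rho=\kappa(\tau-\rho_0)/(1-\tau)$, and $w^0$ is proportional to \eqref{eq:KT}. If $H\leq\eps^2$, then $\eps s^2\geq1/2$ and
\[
0\leq\Psi^*(su)-\eps s^2u^2/2\leq(H/\eps^2)\,u^4 .
\]
The comparison in the proof of Lemma \ref{lem:field}, applied to these two convex functions, shows that $w_\lambda^*=w_\lambda^0(1+O(H/\eps^2))$. Now apply Theorem \ref{thm:friendly}.

2. We have $\theta\geq a$. By \eqref{eq:ass}, $\jj\leq1/M$, so $\eps\geq aM$. Thus $M\tau\leq1/a$, $Hs^2\leq1/(an)$, and $H/\eps^2\leq1/(a^2n)$. Therefore $\delta+H/\eps^2\leq4/(a^4N_{\min})$, and part 1 applies.

3. Here $s=H^{-1/4}$ and $f^*(t)=f^*(0)(1+O(Ht^4))$. Since $\int g'=2$ and $\int(1-g^2)=4/\sqrt\pi$, we get $D_1(f^*)=\frac{\sqrt\pi}2(1+O(H))$. For $f^*$, we also have $1-\rho=O(1/s)$ and
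\[
\beta=\int|t|f^*(t)\dd t+O(1/s)=\frac{\sqrt\pi}{\Gamma(1/4)}\,12^{1/4}s+O(1/s).
\]
Hence $D_2(f^*)=(\beta-\rho D_1(f^*))/(1+(M-1)\rho)=(\beta/M)(1+O(1/s))$. Theorem \ref{thm:friendly} gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Here $Hs^2\leq\sqrt H\to0$, so \eqref{eq:small} holds for large $n$. Lemma \ref{lem:field} and Proposition \ref{prop:entries} apply, although $\delta$ need not be small. As $\eps$ is fixed, $s$, $\rho$, and $\beta$ are bounded away from zero, and $f/(1-\rho)$ is uniformly bounded. Also, $x_1/x_2\to0$ and $\eta/(Mx_2)\to1$.

We first expand $g_1$. Under $P_t$, the votes in group $1$ are independent with mean $y=\tanh(t/\sqrt n)$. The derivative of $E_t\chi_1$ with respect to $y$ is $n$ times the probability that $n-1$ voters are tied. By Stirling's formula,
\[
g_1'(t)=\frac{\sqrt n}{2^{n-1}}\binom{n-1}{(n-1)/2}\cosh^{-(n+1)}\Big(\frac t{\sqrt n}\Big)=2\varphi(t)\Big(1+\frac{t^4-6t^2+3}{12n}+O(n^{-2})\Big),
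\]
locally uniformly in $t$. By Lemma \ref{lem:response}, $n(g_2-g)\to0$. Hence
\begin{equation}\label{eq:k}
n(g_1-g_2)\longrightarrow k:=\varphi'''/6=g^{(4)}/12
\end{equation}
pointwise, and the same lemma provides the dominating function $C|t|e^{-|t|}$. Define the bounded sequences
\[
k_1:=\frac{\IE\big(k(T)g(T)\big)}{1-\rho},\qquad k_2:=\frac{\IE\big(k(T)\,T\big)}{1-\rho}.
\]

By symmetry, $w_2=\cdots=w_M$. The second equation of \eqref{eq:LES} and the difference of the first two equations are
\begin{align*}
A_{12}w_1+\big(1+(M-2)A_{23}\big)w_2&=b_2,\\
(1-A_{12})(w_1-w_2)+(M-2)(A_{12}-A_{23})\,w_2&=b_1-b_2 .
\end{align*}
By \eqref{eq:exact},
\[
A_{12}-A_{23}=\IE\big((g_1-g_2)g_2\big),\qquad b_1-b_2=x_1\IE g_1'-x_2\IE g_2'+\sum_\nu x_\nu\IE\big((g_1-g_2)m_\nu\big).
\]
Put $a_\lambda:=w_\lambda/(\beta x_2)$. Divide the two equations by $M\beta x_2$ and by $(1-\rho)\beta x_2$, respectively. Proposition \ref{prop:entries}, \eqref{eq:k}, and dominated convergence turn them into
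\begin{align*}
o(1)\,a_1+(\rho+o(1))\,a_2&=1+o(1),\\
(1+o(1))\,a_1+(\gamma k_1-1+o(1))\,a_2&=(\gamma k_2-D_1)/\beta+o(1).
\end{align*}
All coefficients are bounded, and the determinant is bounded away from zero. Thus $a_2=1/\rho+o(1)$ and
\[
\frac{w_1}{w_2}=1-\frac{\rho D_1}\beta-\gamma\Big(k_1-\frac{\rho k_2}\beta\Big)+o(1).
\]
On the other hand, $MD_2=(\beta/\rho-D_1)(1+o(1))$. With Lemma \ref{lem:field}, this gives $w_1^*/w_2^*=1-\rho D_1/\beta+o(1)$. It remains to show that $k_1-\rho k_2/\beta\to\Lambda$.

If $\eps=0$, then $s,\beta\to\infty$, and $sf(t)$ converges boundedly to a positive constant. The limit is therefore
\[
\frac{\int kg}{\int(1-g^2)}=\frac{\frac13\int(\varphi')^2}{4/\sqrt\pi}=\frac1{48}.
\]

If $\eps>0$, Lemma \ref{lem:field} allows us to compute the limit with $T\sim\mathcal N(0,1/\eps)$, for which $\rho=2\omega/\pi$. For $v>0$, let $y(v):=\sqrt{(1+\eps)/(1+\eps v)}$. Then
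\[
\IE\big(g(T/\sqrt v)\,g(T)\big)=\frac2\pi\arcsin\big(\tau y(v)\big),\qquad\IE\big(g(T/\sqrt v)\,T\big)=\beta\,y(v).
\]
The function $g(t/\sqrt v)$ solves the heat equation $\partial_v=\frac12\partial_t^2$, so $k(t)=\frac13\partial_v^2\,g(t/\sqrt v)$ at $v=1$. Using $y'(1)=-\frac12(1-\tau)$ and $y''(1)=\frac34(1-\tau)^2$, we find
\[
\IE\big(k(T)g(T)\big)=\frac{(1-\tau)^2}{6\pi}\big(3\tan\omega+\tan^3\omega\big),\qquad\frac\rho\beta\,\IE\big(k(T)\,T\big)=\frac{(1-\tau)^2}{6\pi}\,3\omega .
\]
The difference of these expressions, divided by $1-\rho$, is $\Lambda$. It is positive because $\tan\omega>\omega$. The last assertion of the theorem follows from $w_1^*\leq w_2^*$. \qed

\subsection{Proof of the Results on the Critical Regime}\label{app:critical}

In this section, constants may depend on $M$, the $\alpha_\lambda$, and the sequence $\bJ_N$. For non-neutral $\lambda$, write $a_\lambda:=G_\lambda/u_\lambda$. Within a bloc, $\IE|a_\lambda-a_\nu|=\sqrt{2/\pi}\,d_{\lambda\nu}$.

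\begin{proof}[Proof of Lemma \ref{lem:unique}]
1. The hyperplanes $\cK_\mu:=\{z\in\cK:z_\mu=0\}$ of $\cK$ are distinct for distinct blocs. Crossing one of them at a point which lies on no other changes exactly one of the signs $\sgn z_\mu$. Since $Z$ has a positive density, the random variables $\sgn Z_\mu$ are linearly independent. Hence the minimiser is unique.

2. The conditions \eqref{eq:shares} form a square linear system. A solution $y$ of the homogeneous system satisfies $\sum_\lambda y_\lambda=0$ and therefore $\sum_{\lambda,\nu}y_\lambda y_\nu d_{\lambda\nu}=0$. Writing $|a-b|=\int(1_{\{a>r\}}-1_{\{b>r\}})^2\dd r$, we obtain
\[
0=\sum_{\lambda,\nu}y_\lambda y_\nu\,\IE|a_\lambda-a_\nu|=-2\,\IE\int\Big(\sum_\lambda y_\lambda1_{\{a_\lambda>r\}}\Big)^2\dd r .
\]
For $\lambda\neq\nu$ in the bloc, the non-zero functional $h\mapsto h_\lambda/u_\lambda-h_\nu/u_\nu$ vanishes on $\cK$, so it does not vanish on $\cK^\perp$. Thus the $a_\lambda$ are almost surely distinct. The step function in the integral has jumps $-y_\lambda$ at these points, and hence $y=0$.
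\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Let $\zeta_\lambda:=\sgn u_\lambda$, with $\zeta_\lambda:=1$ for neutral groups. Put $\tilde\chi_\lambda:=\zeta_\lambda\chi_\lambda$ and $v_\lambda:=\zeta_\lambda w_\lambda/N^{3/4}$. Then \eqref{eq:LES} is equivalent to the $M$ equations
\begin{align}
\IE\Big[\tilde\chi_\lambda\Big(N^{-3/4}S-\sum_\nu v_\nu\tilde\chi_\nu\Big)\Big]&=0&&\text{for $\lambda$ neutral or a representative},\label{eq:coarse}\\
N^{1/4}\,\IE\Big[(\tilde\chi_\lambda-\tilde\chi_\mu)\Big(N^{-3/4}S-\sum_\nu v_\nu\tilde\chi_\nu\Big)\Big]&=0&&\text{for }\lambda\in C_\mu\setminus\{\mu\}.\label{eq:fine}
\end{align}
We show that all coefficients of this system converge and that the limiting system has exactly one solution.

\emph{Step 1: the density.} The vector $Y:=(S_\lambda/\sqrt{N_\lambda})_\lambda$ takes values in a shifted rectangular lattice of mesh $O(N^{-1/2})$. For $y\in\IR^M$, let $\bar y$ be a nearest lattice point. By Lemma \ref{lem:binom}, every function $\Theta$ satisfies $\IE\,\Theta(Y)=\int\Theta(\bar y)q_N(y)\dd y\big/\int q_N(y)\dd y$, where
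\[
q_N(y):=\exp\Big(-\frac12\langle\bar y,K\bar y\rangle+\frac12\langle\bar y,(\bJ_N-\bJ)\bar y\rangle+\sum_\lambda\big(r_{N_\lambda}\bar y_\lambda^2-Q_{N_\lambda}(\bar y_\lambda)\big)\Big)
\]
if $\bar y$ is in the range of $Y$, and $q_N(y):=0$ otherwise. Write $y=N^{1/4}z+h$ with $z\in\cK$ and $h\in\cK^\perp$. Lemma \ref{lem:binom} and \eqref{eq:window} give
\begin{equation}\label{eq:local}
q_N(y)\longrightarrow\exp\Big(-\frac12\langle h,Kh\rangle+\frac12\langle z,Bz\rangle-\sum_\lambda\frac{z_\lambda^4}{12\alpha_\lambda}\Big)
\end{equation}
locally uniformly in $(z,h)$. On the range of $Y$, we have $r_{N_\lambda}\bar y_\lambda^2\leq1$, $\sum_\lambda Q_{N_\lambda}(\bar y_\lambda)\geq c|z|^4-C$, and $\langle\bar y,K\bar y\rangle\geq c|h|^2-C$. The term with $\bJ_N-\bJ$ is at most $C(1+|z|^2+N^{-1/2}|h|^2)$. So, for large $N$,
\begin{equation}\label{eq:dom}
q_N(y)\leq C\exp(-c|h|^2-c|z|^4).
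\end{equation}
As a function of $(z,h)$, the variable $N^{-3/4}S$ is bounded in absolute value by $C(1+|z|+|h|)$, and it converges locally uniformly to $\Sigma(z):=\sum_\lambda\sqrt{\alpha_\lambda}z_\lambda$.

\emph{Step 2: the equations \eqref{eq:coarse}.} For almost all $(z,h)$, the vote $\tilde\chi_\nu$ converges to $\sgn z_\mu$ if $\nu\in C_\mu$, and to $\sgn h_\nu$ if $\nu$ is neutral. By dominated convergence, the limit of \eqref{eq:coarse} consists of the normal equations for the least squares approximation of $\Sigma(Z)$ by
\[
\sum_\mu\Big(\sum_{\nu\in C_\mu}v_\nu\Big)\sgn Z_\mu+\sum_{\nu\text{ neutral}}v_\nu\sgn G_\nu .
\]
The unit vectors of the neutral groups lie in $\cK^\perp$, so the neutral coordinates of $G$ form a non-degenerate Gaussian vector. Their signs are linearly independent, centred, and independent of $Z$. Thus the limit of \eqref{eq:coarse} is equivalent to
\begin{equation}\label{eq:lim1}
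v_\nu=0\ \text{ for neutral }\nu,\qquad\sum_{\nu\in C_\mu}v_\nu=W_\mu\ \text{ for every bloc}.
\end{equation}

\emph{Step 3: the equations \eqref{eq:fine}.} Fix $\lambda\in C_\mu\setminus\{\mu\}$. Let $z^0\in\cK$ be orthogonal to $\cK_\mu$ with $z^0_\mu=1$, and substitute
\[
z=z'+N^{-1/4}r\,z^0,\qquad z'\in\cK_\mu,\quad r\in\IR .
\]
The Jacobian is a constant times $N^{-1/4}$, which cancels the prefactor in \eqref{eq:fine}. For $\nu\in C_\mu$, we have $y_\nu/u_\nu=r+h_\nu/u_\nu$. Hence $\tilde\chi_\lambda\neq\tilde\chi_\mu$ implies $|r|\leq C(1+|h|)$. Since $|z|\geq|z'|$, the bound \eqref{eq:dom} provides an integrable majorant in the variables $(z',r,h)$.

Let $\Theta_N$ be $N^{-3/4}S$ or one of the $\tilde\chi_\nu$. In the new variables, it converges almost everywhere to a function $\Theta(z',r,h)$, identified below. By \eqref{eq:local} and dominated convergence,
\[
N^{1/4}\,\IE\big[(\tilde\chi_\lambda-\tilde\chi_\mu)\Theta_N\big]\longrightarrow\int_{\cK_\mu}\IE\int_\IR\big(\sgn(r+a_\lambda)-\sgn(r+a_\mu)\big)\,\Theta(z',r,G)\dd r\;\Pi(\mathrm dz').
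\]
Here $\Pi$ is a finite non-zero measure whose density is proportional to the restriction of the density of $Z$ to $\cK_\mu$. It is a point mass if $\cK_\mu=\{0\}$. There are three cases.
\begin{enumerate}
\item If $\Theta_N=N^{-3/4}S$, then $\Theta=\Sigma(z')$. If $\Theta_N=\tilde\chi_\nu$ with $\nu$ in another bloc $C_{\mu'}$, then $\Theta=\sgn z'_{\mu'}$, because $z'_{\mu'}\neq0$ almost everywhere on $\cK_\mu$. In either case $\Theta$ depends only on $z'$. The inner integral is $2(a_\lambda-a_\mu)\Theta$, which has mean zero, so the limit is $0$.
\item If $\Theta_N=\tilde\chi_\nu$ with $\nu\in C_\mu$, then $\Theta=\sgn(r+h_\nu/u_\nu)$. Since $\int(1-\sgn(r+a)\sgn(r+b))\dd r=2|a-b|$, the limit is $2\sqrt{2/\pi}\;\Pi(\cK_\mu)\,(d_{\mu\nu}-d_{\lambda\nu})$.
\item If $\Theta_N=\tilde\chi_\nu$ with $\nu$ neutral, then $\Theta=\sgn h_\nu$. The limit is finite, and it multiplies a variable which vanishes by \eqref{eq:lim1}.
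\end{enumerate}
Given \eqref{eq:lim1}, the limit of \eqref{eq:fine} therefore says that $\sum_{\nu\in C_\mu}d_{\lambda\nu}v_\nu$ is the same for all $\lambda\in C_\mu$.

\emph{Step 4: conclusion.} By Lemma \ref{lem:unique}, the limiting system has exactly one solution. It is $v_\lambda=W_\mu p_\lambda$ on $C_\mu$ and $v_\lambda=0$ for neutral groups. The system is square, so its matrix is invertible. Hence the solutions of \eqref{eq:coarse}--\eqref{eq:fine} converge to this solution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:resistance}]
By the Perron--Frobenius theorem, $\cK$ is spanned by the positive vector $u$, so all groups form one bloc. Rescaling $u$ does not affect \eqref{eq:shares}, and we may assume $u_\mu=1$. Then $W_\mu=\IE|Z_\mu|\sum_\lambda\sqrt{\alpha_\lambda}\,u_\lambda>0$, and Theorem \ref{thm:critical} gives $w_\lambda/\sum_\nu w_\nu\to p_\lambda$.

The matrix $\mathcal L:=(u_\lambda K_{\lambda\nu}u_\nu)$ has zero row sums and off-diagonal entries $-u_\lambda J_{\lambda\nu}u_\nu$, so it is the Laplacian of the network. Substituting $h_\lambda=u_\lambda y_\lambda$ in the variational formula for the pseudo-inverse gives
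\[
d_{\lambda\nu}^2=\sup_{h\in\IR^M}\Big(2\Big(\frac{h_\lambda}{u_\lambda}-\frac{h_\nu}{u_\nu}\Big)-\langle h,Kh\rangle\Big)=\sup_{y\in\IR^M}\big(2(y_\lambda-y_\nu)-\langle y,\mathcal Ly\rangle\big).
\]
By Dirichlet's principle, this is the effective resistance between $\lambda$ and $\nu$.
\end{proof}

\end{document}
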